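# Tight Seat Thresholds for Exact and Ex-Post Meritocratic Fairness under Generalized Pareto Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Roth and Wu study the selection of $k$ individuals from incomparable populations, where quality is an individual's unknown CDF value in her own population. They set aside ex-post fairness as impossible, and prove that exact ex-interim fairness forces constant regret for pools of size $m$ once $k\ge m^{1/2+\alpha}$. We determine how many seats can be filled under each notion, for a fixed number of pools of comparable size and a failure probability tending to zero.

We assume that each population is close to a generalized Pareto law over its top $L$ ranks. The depth $L$ is known, and all other parameters are unknown and unrelated across populations. For every extreme value index $\gamma$ we give a necessary and sufficient condition on $k$, including logarithmic factors. The answer is not monotone in $\gamma$. Exact fairness with vanishing regret allows $o(\sqrt L)$ seats when $\gamma>0$, not even one seat when $-1<\gamma<-1/2$, and $o(\sqrt L)$ seats again when $\gamma\le-1$. For unit-variance Gaussians with unknown means, the family in the original lower bound, the thresholds are $\sqrt{m/\ln m}$ for ex-post fairness and $\sqrt{m\ln m}$ for exact fairness.

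## 1 Introduction

Suppose that a foundation has three prizes to award, and three equally large pools of nominees: sprinters, chess players and violinists. It wants to reward the three people who are most exceptional within their own fields. Kearns, Roth and Wu (2017), henceforth KRW, formalize this goal by identifying a candidate's quality with her true CDF value. The foundation can rank the nominees in each pool. But can it tell whether this year's second-best sprinter is a rarer talent than this year's best violinist?

From ranks alone it cannot. With large pools, the best rank-based rule gives one prize to each field, and finds the right three people with probability about $2/9$. All of KRW's algorithms are *oblivious*, meaning that they use only ranks, and their ex-interim guarantees across populations are approximate. KRW also show that raw scores cannot rescue exact fairness when $k\ge m^{1/2+\alpha}$, even for Gaussian scores. That theorem leaves out smaller $k$, including the three-slot hiring problem that motivates their paper.

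In this remaining range, raw scores change the answer. The runners-up in a pool reveal the shape of its upper tail, and that shape tells us how unusual the leaders are. If the three fields have Gaussian, lognormal and Pareto scores, then with large enough pools the foundation can find the right three people with probability $0.99$, without being told any of these families. For certain other tails, no algorithm can award even one prize with exact fairness and vanishing regret. We locate the boundary between these outcomes.

### 1.1 Our Results

We consider a fixed number of pools of comparable sizes, with $n$ candidates in total and $k\le n/10$ seats. We ask for the probability of a fairness violation to tend to zero. KRW's ex-interim definition already allows a failure probability. We allow one for ex-post fairness too, so our results do not contradict the impossibility of ex-post fairness with certainty.

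Two numbers describe a population's tail. The *index* $\gamma$ is the usual extreme value index. The *depth* $L$ is the number of top ranks over which a generalized Pareto approximation is accurate (Definition 2.3). Exact generalized Pareto laws allow $L=\Theta(m)$. Our main result is the classification in Table 1.

| Index (a law with that index) | Ex-post fairness | Exact ex-interim fairness with vanishing regret |
|---|---|---|
| $\gamma>0$ (Pareto) | $k\ll\sqrt L/\ln L$ | $k\ll\sqrt L$ |
| $\gamma=0$ (exponential) | $k\ll\sqrt L/\ln^2L$ | $k\ll\sqrt L/\ln L$ |
| $-\frac12<\gamma<0$ | $k\ll L^{\frac{1+2\gamma}{2+2\gamma}}$ | $k\ll L^{\frac{1+2\gamma}{2+2\gamma}}(\ln L)^{\frac1{1+\gamma}}$ |
| $\gamma=-\frac12$ (triangular) | $k\ll\ln L$ | $k\ll\ln L\,(\ln\ln L)^2$ |
| $-1<\gamma<-\frac12$ (semicircle) | never | never |
| $\gamma=-1$ (uniform) | never | $k\ll\sqrt L$ |
| $\gamma<-1$ (arcsine) | $1\ll k\ll\sqrt L/\ln L$ | $k\ll\sqrt L$ |

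*Table 1: Necessary and sufficient conditions in the worst case over the classes $\mathcal T(\gamma,L)$, as $L\to\infty$ (Theorems 3.3, 4.2 and 5.1). Here $a\ll b$ means $a/b\to0$. If the populations have different indices, each must meet its own condition.*

One algorithm achieves each column. It takes $L$ as input, but not the indices. The lower bounds hold for all algorithms.

The last rows may be unexpected. Below $\gamma=-1/2$, the largest possible score cannot be located well enough to calibrate the leading candidates. The resulting uncertainty at rank $r$ is about $r^{1+\gamma}$ positions. Once $\gamma<-1$ it shrinks with $r$, so the true top $k$ can be found for growing $k$, although the single best candidate cannot.

We obtain three further results.

- **A fixed number of seats.** For any fixed $k$, $\delta>0$ and $B$, one algorithm finds the true top $k$ with probability $1-\delta$ on all sufficiently large pools. It needs only that each distribution is continuous and lies in a max-domain of attraction with index in $[-1/2,B]$ (Corollary 3.4). The constant $-1/2$ is best possible.
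- **Gaussian scores.** For the unit-variance Gaussian family, exact fairness with vanishing regret is attainable if and only if $k\ll\sqrt{m\ln m}$. So the exponent $1/2$ in KRW's lower bound is optimal for that family. For $k\gg\sqrt{m\ln m}$ we prove constant regret at every failure probability $\delta<1/2$, where KRW require $\delta<0.0002$ (Theorem 6.1).
- **A lower bound starting at one seat.** For a different, known location family, exact fairness with a small enough constant $\delta$ forces constant regret for every $1\le k\le n/10$ (Theorem 6.2). It follows that no oblivious algorithm achieves any positive entry of Table 1.

### 1.2 Related Work

The model is KRW's, and builds on Dwork et al. (2012) and Joseph et al. (2016). Later work studies relative ranks in contextual bandits (Grazzi et al., 2022), selection with group-dependent noise (Emelianov et al., 2020), and fair cohort selection (Bairaktari et al., 2023). We know of no earlier improvement to the range of $k$ in KRW's lower bound. Two of our ideas come from this literature. A uniform lottery over a leading group that is separated from everyone else appears in Joseph et al. (2016). That paper and KRW both prove lower bounds by forcing equal treatment along a chain of candidates.

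The closest statistical work is that of Einmahl and Magnus (2008). They compare athletic world records across events by estimating the tail probability of each sample maximum, for $\gamma>-1/2$ and under second-order conditions. This is the idea behind our algorithm for $k=1$.

Our estimator starts from that of Pickands (1975), and its rates for $\gamma>-1/2$ are the familiar ones for tail probabilities (de Haan and Ferreira, 2006, Section 4.4). The change in endpoint estimation at $\gamma=-1/2$, and the logarithmic gain there, go back to Woodroofe (1972); see also Smith (1985). Lower bounds that perturb only a tail appear in Hall and Welsh (1984). We prove the estimation bound we need, which covers all ranks at once and every index. Our main contribution is the selection thresholds and their matching lower bounds.

## 2 Model and Preliminaries

There are $d\ge2$ populations. Pool $j$ contains $m_j$ independent draws from a continuous distribution $F_j$, listed as $x_{1j}>x_{2j}>\cdots$. The pools are independent. Let $n=\sum_jm_j$ and $m=\min_jm_j$. Throughout, $d$ is fixed, $m\ge\kappa n$ for a constant $\kappa>0$, and $1\le k\le n/10$. Limits are taken as $m\to\infty$, and $k$ may depend on $m$.

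Write $\bar F=1-F$. The *CCDF value* of a candidate is $p_{ij}=\bar F_j(x_{ij})$, and smaller values are better. Before sorting, the $n$ CCDF values are independent and uniform. We denote their order statistics by $U_1<\dots<U_n$, and call the owners of $U_1,\dots,U_R$ the *true top $R$*. The sequence of population labels in this order is uniformly random and independent of $(U_R)_R$.

An algorithm sees the scores and selects exactly $k$ candidates. Let $\pi_{ij}$ be its selection probabilities given the scores. Its *loss* is $\frac1k\sum\pi_{ij}p_{ij}$, and its *regret* is its expected loss minus $k/2n$.

### 2.1 Fairness Formulation

**Definition 2.1 (Fairness).** On an instance $(F_1,\dots,F_d)$, an algorithm is *$\delta$-ex-post fair* if it selects the true top $k$ with probability at least $1-\delta$. It is *$\delta$-exactly fair* if, with probability at least $1-\delta$ over the scores, $\pi_{ij}>\pi_{i'j'}$ implies $p_{ij}<p_{i'j'}$ for all pairs of candidates.

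The second notion is KRW's exact ex-interim fairness. A uniform lottery satisfies it, so we pair it with a regret requirement.

**Definition 2.2 (Attainability).** Given a class of instances for each $m$, ex-post fairness is *attainable* if some algorithm is $o(1)$-ex-post fair uniformly over the class. Exact fairness is *attainable* if some algorithm is $o(1)$-exactly fair and has regret $o(1)$, uniformly over the class.

### 2.2 Pareto Tails

For $u>0$ let
$$h_\xi(u)=\int_u^1s^{-\xi-1}\,ds .$$
This equals $(u^{-\xi}-1)/\xi$, or $-\ln u$ when $\xi=0$. Up to location and scale, it is the score with CCDF value $u$ under the generalized Pareto law of index $\xi$. Let $L\le m/4$ be a multiple of $4$.

**Definition 2.3 (Depth).** The distribution $F_j$ has a *Pareto tail of index $\xi$ to depth $L$* if there are $a>0$ and $b$ such that every $x$ with $t=m_j\bar F_j(x)\in[1/L,2L]$ can be written as
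$$x=b+a\,h_\xi(\tau),\qquad|\tau/t-1|\le L^{-1/2}.$$
The class $\mathcal T(\gamma,L)$ consists of the distributions with this property for some $\xi$ satisfying $|\xi-\gamma|\le1/\ln L$.

The slack in $\xi$ expresses that the index is not known exactly. Nothing beyond continuity is assumed about the rest of the distribution. Here are three examples.

1. An exact generalized Pareto law has every depth up to $m/4$.
2. Suppose that $\bar H/\bar F=1+O(\bar F^\rho)$ in the upper tail, for a generalized Pareto law $H$ and some $\rho>0$. Then $F$ has depth $\Theta(m^{2\rho/(2\rho+1)})$.
3. A fixed continuous $F$ in the max-domain of attraction with index $\gamma$ has any fixed depth once $m$ is large. Indeed, its upper quantile function $Q$ satisfies $(Q(t/m)-b_m)/a_m\to h_\gamma(t)$ for suitable $a_m>0$ and $b_m$ (de Haan and Ferreira, 2006, Theorem 1.1.6). By monotonicity, the convergence is locally uniform in $t>0$.

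Unless stated otherwise, $L\to\infty$. We write $Z=O_P(a)$ if $|Z|/a$ is bounded in probability as $L\to\infty$, uniformly over the pool sizes and distributions under consideration. A bound that involves a rank $i$ holds for all $i\le L$ simultaneously. "With high probability" means with probability tending to one, with the same uniformity.

### 2.3 Two Conditions

Let $W_\gamma=\sum_{l=1}^Ll^{2\gamma}$. The following function measures, in positions, our uncertainty about a candidate near rank $r$:
$$\Delta_\gamma(r)=\begin{cases}r\ln L/\sqrt L&\gamma>0,\\ r\ln^2L/\sqrt L&\gamma=0,\\ r\ln L/\sqrt L+r^{1+\gamma}/\sqrt{W_\gamma}&\gamma<0.\end{cases}$$
Ex-post fairness must resolve one prescribed gap between consecutive candidates. Exact fairness may use a large gap further down the list, and the largest gap near rank $r$ spans about $\ln r$ positions. This suggests the conditions
$$\text{(P)}\quad\Delta_\gamma(k)\to0,\qquad\qquad\text{(E)}\quad\inf_{r\ge k}\frac{\Delta_\gamma(r)}{\ln(r+2)}\to0 .$$

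**Lemma 2.4.** *Conditions (P) and (E) are equivalent to the ex-post and exact entries of Table 1, respectively. If (E) holds, then $r=\max\{k,\lceil\ln\ln L\rceil\}$ satisfies $r=o(\sqrt L)$ and $\Delta_\gamma(r)=o(\ln r)$.*

Proofs omitted from the text appear in the appendices.

## 3 An Ex-Post Fair Algorithm

The construction has two steps.

1. We estimate the CCDF values of the leading candidates in each pool, using only that pool's scores.
2. We merge the pools by estimated value, and show that the first $k$ candidates are the true top $k$.

### 3.1 Estimating CCDF Values

Our estimator fits a Pareto tail through three order statistics. When the tail appears short, it also corrects the fitted endpoint using all of the top $L$ scores.

---
**Algorithm 1** TailFit$(x_1>\dots>x_L;\ m_j)$

Compute
$$\hat\xi=\log_2\frac{x_{L/4}-x_{L/2}}{x_{L/2}-x_L},\qquad z_i=h_{\hat\xi}(1/2)\,\frac{x_i-x_L}{x_{L/2}-x_L}.$$

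**If** $\hat\xi\ge-1/4$: let $\hat u_i=h_{\hat\xi}^{-1}(z_i)$, or $0$ if $z_i$ lies above the range of $h_{\hat\xi}$.

**Otherwise:** let $\hat\beta=-\hat\xi$, $y_i=1-\hat\beta z_i$ and $w_l=(l/L)^{-2\hat\beta}$, and set
$$\hat c=\frac{\sum_{l\le L}w_l\big(y_l-(l/L)^{\hat\beta}\big)}{\sum_{l\le L}w_l},\qquad\hat u_i=(y_i-\hat c)_+^{1/\hat\beta}.$$

**Output** $\hat p_{ij}=L\hat u_i/m_j$ for $i\le L$, and $\hat p_{ij}=\infty$ for $i>L$.

---

Call estimates *$\Delta$-accurate* if they are nondecreasing in $i$ and satisfy $n|\hat p_{ij}-p_{ij}|=O_P(\Delta(i))$ for $i\le L$. Here $\Delta(r)$ is always a sum of boundedly many fixed powers of $r$, with positive coefficients that may depend on $m$ and $L$.

**Lemma 3.1.** *On $\mathcal T(\gamma,L)$, the estimates of* TailFit *are $\Delta_\gamma$-accurate. For any fixed $B$, they are also $\Delta$-accurate with $\Delta(r)=r/\sqrt{\ln L}$, uniformly over all Pareto tails of depth $L$ and index in $[-1/2,B]$.*

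### 3.2 From Estimates to Selections

The *estimated list* sorts all candidates by $\hat p_{ij}$, breaking ties first by $i$ and then by $j$. It respects the order within each pool. The algorithm TailTop runs TailFit on every pool and selects the first $k$ candidates on this list.

**Lemma 3.2.** *Suppose that the estimates are $\Delta$-accurate, $k<L$ and $\Delta(k)\to0$. Then with high probability the first $k$ candidates on the estimated list are the true top $k$.*

*Proof.* Let $N_j$ be the number of members of pool $j$ in the true top $k$. The *boundary candidates* of pool $j$ are those of rank $N_j$ (if $N_j\ge1$) and $N_j+1$. Let $\epsilon$ be the largest estimation error among all boundary candidates.

The variable $N_j$ is hypergeometric with mean at least $\kappa k$, so Chebyshev's inequality gives $k/\max\{1,N_j\}=O_P(1)$. The boundary ranks are therefore within a factor $O_P(1)$ of $k$, and $n\epsilon=O_P(\Delta(k))=o_P(1)$.

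By monotonicity, everyone in the true top $k$ has estimate at most $U_k+\epsilon$, and everyone else has estimate at least $U_{k+1}-\epsilon$. Since $\Pr[n(U_{k+1}-U_k)\le z]\le z$ for all $z>0$, we have $U_{k+1}-U_k>2\epsilon$ with high probability. □

Applying the lemma with $\Delta=\sum_j\Delta_{\gamma_j}$ gives the first upper bound.

**Theorem 3.3.** *If (P) holds for each of $\gamma_1,\dots,\gamma_d$, then* TailTop *attains ex-post fairness on the instances with $F_j\in\mathcal T(\gamma_j,L)$.*

**Corollary 3.4.** *Fix $k$, $B$ and $\delta>0$. There is a constant $L$ with the following property. If $F_1,\dots,F_d$ are fixed continuous distributions in max-domains of attraction with indices in $[-1/2,B]$, then* TailTop *with depth $L$ is $\delta$-ex-post fair for all sufficiently large $m$.*

*Proof.* By Lemma 3.2 and the second part of Lemma 3.1, some constant $L$ makes the failure probability at most $\delta$ whenever $m\ge4L$ and all tails have depth $L$ and index in $[-1/2,B]$. Example 3 supplies this depth once $m$ exceeds a threshold that depends on the distributions. □

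KRW observe that a misspecified parametric rule can select very badly. Some of the guarantees of TailTop survive arbitrary misspecification. It always selects a prefix of each pool, so it is ex-post fair within populations. Its expected loss is always at most $\sum_j\mathbb E\,p_{kj}=O(k/n)$.

## 4 Exact Fairness with More Seats

Exact fairness does not require us to separate rank $k$ from rank $k+1$. It suffices to identify the true top $R$ for some $R\ge k$, and to hold a lottery among them.

---
**Algorithm 2** GapLottery$(\{\hat p_{ij}\},k,r)$

Let $\hat U_1\le\hat U_2\le\cdots$ be the values on the estimated list.

Choose an integer $R\in[r,r+\sqrt r]$ maximizing $\hat U_{R+1}-\hat U_R$.

**Output** a uniformly random $k$-subset of the first $R$ candidates.

---

**Lemma 4.1.** *Suppose that the estimates are $\Delta$-accurate, $k\le r\le L/4$, $r\to\infty$ and $\Delta(r)=o(\ln r)$. Then* GapLottery *is $o(1)$-exactly fair and has expected loss at most $(1+o(1))\,r/2n$.*

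*Proof.* Let $i_0=\lceil\kappa r/4\rceil$, and let $\epsilon$ be the largest estimation error at within-pool ranks in $[i_0,4r]$. Then $n\epsilon=o_P(\ln r)$. Let $T$ clip its argument to the interval $[r/2n,\,2r/n]$. The assertions in the next two paragraphs hold with high probability.

In every pool, the true and estimated values at rank $i_0$ lie below this interval, and those at rank $4r$ lie above it. By monotonicity, $|T(\hat p_{ij})-T(p_{ij})|\le\epsilon$ for *every* candidate. Sorting preserves this bound. For $r\le R'\le r+\sqrt r+1$ we have $U_{R'}=(1+o_P(1))r/n$ uniformly. Clipping is therefore inactive at these positions, and $|\hat U_{R'}-U_{R'}|\le\epsilon$.

By Fact A.1, some true gap in the window is at least $(\ln r)/4n$. The chosen estimated gap is then at least $(\ln r)/4n-2\epsilon>2\epsilon$. The first $R$ candidates have clipped true values at most $\hat U_R+\epsilon$, and all others have clipped true values at least $\hat U_{R+1}-\epsilon$. So the first $R$ are the true top $R$, and the lottery is exactly fair.

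On this event the loss is at most the average of $U_1,\dots,U_{\lfloor r+\sqrt r\rfloor}$, whose mean is $(1+o(1))r/2n$. The loss is always at most $\max_jp_{2r,j}$, which has second moment $O(r^2/n^2)$. By Cauchy–Schwarz, the failure event contributes $o(r/n)$. □

Lemmas 2.4, 3.1 and 4.1 give the second upper bound.

**Theorem 4.2.** *Suppose that (E) holds for each of $\gamma_1,\dots,\gamma_d$, and let $r=\max\{k,\lceil\ln\ln L\rceil\}$. Then* GapLottery *with the estimates of* TailFit *attains exact fairness on the instances with $F_j\in\mathcal T(\gamma_j,L)$. Its expected loss is at most $(1+o(1))\,r/2n$.*

When $k\ge\ln\ln L$, this loss is within a factor $1+o(1)$ of that of a selector who knows every CCDF value.

## 5 Matching Lower Bounds

We now show that neither condition can be weakened.

**Theorem 5.1.** *Consider the instances with $F_j\in\mathcal T(\gamma_j,L)$. If (P) fails for some $\gamma_j$, then ex-post fairness is not attainable. If (E) fails for some $\gamma_j$, then exact fairness is not attainable. Both statements hold even if the algorithm is given the distributions of all the other populations.*

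We construct two instances that are hard to distinguish, but that rank the same candidates differently. For exact fairness, they must disagree about every place at which an algorithm could usefully cut the list.

The instances differ only in population 1, whose distribution is either $F$ or $G$. Define the *displacement*
$$D(v)=n\bar F(x)-v,\qquad\text{where }n\bar G(x)=v .$$
In all our examples, $x$ is uniquely determined by $v\in(0,n)$.

**Lemma 5.2.** *There is a constant $M\ge8$, depending only on $\kappa$, such that the following holds. For every $C$ there is $\delta_0>0$ such that, if $m_1\mathrm{KL}(G\|F)\le C$ and $m$ is large:*

*(a) If $D(v)\ge M$ for $k/M\le v\le\min\{Mk,n/2\}$, then no algorithm is $\delta_0$-ex-post fair on both instances.*

*(b) If $D(v)\ge M\ln(v+2)$ for $k/M\le v\le n/2$, then every algorithm that is $\delta_0$-exactly fair on both instances has regret at least $\kappa/200$ under $G$.*

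*(c) Suppose that the hypothesis of (b) holds, $k\to\infty$ and $m_1\mathrm{KL}(G\|F)\to0$. Then for any fixed $\delta<1/2$, every algorithm that is $\delta$-exactly fair on both instances has regret at least $(1-2\delta)/25-o(1)$ under $G$.*

*Proof.* Draw the data under $G$. A candidate's *position* is $n$ times her CCDF value. Positions and true ranks refer to the $G$-instance unless stated otherwise.

For any event $A$, the data processing inequality gives
$$\Pr\nolimits_G[A]\,\ln(1/\Pr\nolimits_F[A])\le C+\ln2 .$$
Apply this to the event that the output is unfair as judged by $F$. An algorithm that is $\delta_0$-fair on both instances is then fair *as judged by both at once*, except with $G$-probability
$$\delta_0+(C+\ln2)/\ln(1/\delta_0).$$
Choose $\delta_0$ to make this less than $\kappa^2/4$.

*Part (a).* By Markov's inequality, each of the events $nU_k<k/M$, $nU_k>Mk$ and $n(U_{k+1}-U_k)\ge M$ has probability at most $1/M$. Also $U_k\le1/2$ with high probability. Independently of these events, ranks $k$ and $k+1$ belong to pools 1 and 2 respectively with probability at least $\kappa^2$.

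So with probability at least $\kappa^2/2$, judging by $F$ reverses these two candidates. No set is then the true top $k$ for both instances. This contradicts the choice of $\delta_0$.

*Part (b).* Let $k_0=\lceil k/2\rceil$ and $N=\lfloor0.4n\rfloor$. Consider a member of pool 1 at a position $v\in[k/M,n/2]$, and let $w=\frac M2\ln(v+2)$. Call her *isolated* if $(v,v+w)$ contains no member of pool 1, or if $(v+w,v+2w)$ contains no member of pool 2. Given $v$, this has probability at most $2e^{-(m-1)w/n}$. The expected number of isolated candidates is therefore at most
$$\int_{k/M}^\infty2(v+2)^{-\kappa M/4}\,dv.\tag{1}$$
We choose $M$ so that this is at most $\kappa/8$ for all $k$.

Let $\mathcal E$ be the event that nobody is isolated, that $U_N\le1/2$, and that the true top $k_0$ includes a member of pool 1 at a position of at least $k/M$. By considering rank $k_0$ alone, the last requirement has probability at least $\kappa(1-2/M)$. Hence $\Pr[\mathcal E]\ge\kappa/2$ for large $m$.

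We claim that on $\mathcal E$, the two instances disagree about the top $R$ for every $R\in[k_0,N]$. Take the last member of pool 1 in the true top $R$. Her position $v$ lies in $[k/M,n/2]$. Another member of pool 1 lies in $(v,v+w)$, and must be outside the top $R$. So a member of pool 2 in $(v+w,v+2w)$ is outside it as well. Judged by $F$, the first candidate moves to a position of at least $v+2w$, behind this member of pool 2. This proves the claim.

Now suppose that $\mathcal E$ holds and that $\pi$ is fair as judged by both instances. A strict drop in $\pi$ between true ranks $R$ and $R+1$ would make the top $R$ the same for both. So $\pi$ is constant on ranks $k_0,\dots,N$.

Better ranks receive total probability less than $k/2$. The loss is therefore at least half the average of $U_1,\dots,U_N$, and so at least $0.095$ with high probability. The true top $k$ has loss at most $0.055$ with high probability, since $k\le n/10$. No selection has smaller loss than the true top $k$, whose expected loss is $(k+1)/(2n+2)\ge k/2n$. Hence
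$$\text{regret}\ \ge\ \tfrac1{25}\Pr\nolimits_G[\mathcal E\text{ holds and }\pi\text{ is fair for both}]-o(1).\tag{2}$$
The probability here is at least $\kappa/4$, which proves (b).

*Part (c).* If $k\to\infty$, then (1) tends to zero. With high probability, $nU_{\lceil k/4\rceil}\ge k/M$ and pool 1 occupies some rank between $\lceil k/4\rceil$ and $k_0$. Thus $\Pr[\mathcal E]\to1$. By Pinsker's inequality, $\pi$ is fair for both instances with probability at least $1-2\delta-o(1)$. Apply (2). □

The next lemma shows that each term in the error of TailFit can be realized as a displacement.

**Lemma 5.3.** *Fix $\gamma$, a summand $\Delta^\circ$ of $\Delta_\gamma$, and a constant $A$. For large $m$ there are $F,G\in\mathcal T(\gamma,L)$ with $m_1\mathrm{KL}(G\|F)=O(1)$ and*
$$D(v)\ge\min\{A\Delta^\circ(v),\,(L+v)^{1/8}\}\qquad\text{for }1/M\le v\le n/2 .$$
*If $\gamma<-1/2$ and $\Delta^\circ$ is the second summand, we may take $F$ to be a fixed distribution $F_\gamma$ of index $\gamma$, and $G$ to be its translate by an amount tending to zero. In that case $D(v)\ge Av^{1+\gamma}$ on the same range.*

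*Proof of Theorem 5.1.* Relabel so that the condition fails for $\gamma=\gamma_1$. Below, $c$ denotes positive constants that do not depend on $A$.

If (P) fails, then along a subsequence some summand satisfies $\Delta^\circ(k)\ge c$. Since $\Delta^\circ$ is a power function, $\Delta^\circ\ge c$ on $[k/M,Mk]$. Apply Lemma 5.3 with $A$ large, and then Lemma 5.2(a).

If (E) fails, then along a subsequence some summand *with a positive exponent* satisfies $\Delta^\circ(k)\ge c\ln(k+2)$. For $\gamma>-1$ this holds because all the exponents are positive. For $\gamma\le-1$, Lemma 2.4 gives $k\ge c\sqrt L$ along a subsequence, and the first summand works.

For $a>0$, the function $v^a/\ln(v+2)$ is increasing up to a constant factor. So $\Delta^\circ(v)\ge c\ln(v+2)$ for all $v\ge k/M$. Also $(L+v)^{1/8}\ge M\ln(v+2)$ for all $v>0$ once $L$ is large. Apply Lemma 5.3 with $A$ large, and then Lemma 5.2(b). □

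## 6 Known Families

The same lemmas apply when the algorithm knows each distribution up to a translation. We begin with the family used in KRW's lower bound.

**Theorem 6.1.** *Suppose that $F_j=\mathcal N(\mu_j,1)$ with unknown means. Ex-post fairness is attainable if and only if $k=o(\sqrt{m/\ln m})$. Exact fairness is attainable if and only if $k=o(\sqrt{m\ln m})$. If $k/\sqrt{m\ln m}\to\infty$ and $\delta<1/2$ is fixed, then every algorithm that is $\delta$-exactly fair on this family has worst-case regret at least $(1-2\delta)/25-o(1)$.*

*Proof.* Let $\Phi$ and $\phi$ be the standard normal CDF and density. For the upper bounds, take $L=\Theta(m)$ and $\hat p_{ij}=\bar\Phi(x_{ij}-\hat\mu_j)$, where $\hat\mu_j$ is the sample mean. We have $\hat\mu_j-\mu_j=O_P(m^{-1/2})$ and $x_{1j}-\mu_j=O_P(\sqrt{\ln m})$. Since $\phi(z)/\bar\Phi(z)\le1+z_+$, it follows that $\hat p_{ij}/p_{ij}=1+O_P(\sqrt{\ln m/m})$. By Fact A.1, the estimates are $\Delta$-accurate with $\Delta(r)=r\sqrt{\ln m/m}$. Apply Lemma 3.2, or Lemma 4.1 with $r=\max\{k,\lceil\ln\ln L\rceil\}$.

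For the lower bounds, take $G=\mathcal N(0,1)$ and $F=\mathcal N(A/\sqrt{m_1},1)$ with $A=O(1)$. Then $m_1\mathrm{KL}(G\|F)=A^2/2$. The standard bound $\phi(\bar\Phi^{-1}(p))\ge cp\sqrt{\ln(1/p)}$ for $p\le1/2$ gives
$$D(v)\ge cA\,v\sqrt{\ln(n/v)/n}\qquad\text{for }v\le n/2 .$$
The right side is increasing in $v$. If $k=\Omega(\sqrt{m/\ln m})$ along a subsequence, then Lemma 5.2(a) applies with a large constant $A$.

Treating $v\le n^{3/4}$ and $v>n^{3/4}$ separately also gives
$$\frac{D(v)}{\ln(v+2)}\ge cA\min\Big\{\frac k{\sqrt{n\ln n}},\,n^{1/5}\Big\}\qquad\text{for }k/M\le v\le n/2 .$$
If the minimum is bounded away from zero along a subsequence, then Lemma 5.2(b) applies with a constant $A$. If it tends to infinity, then Lemma 5.2(c) applies with a suitable $A\to0$. □

For other known families, the obstruction is already present with one seat.

**Theorem 6.2.** *Let $F_1$ be an unknown translate of $F_\gamma$, and let the other distributions be fixed and known.*

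*(a) If $-1<\gamma<-1/2$, there is $\delta_0>0$ such that the following holds for all large $m$ and all $1\le k\le n/10$. No algorithm is $\delta_0$-ex-post fair on this family, and every $\delta_0$-exactly fair algorithm has worst-case regret at least $\kappa/200$.*

*(b) If $\gamma<-1/2$ and $k$ is fixed, there is $\delta_1>0$ such that, for every algorithm, some fixed translate has ex-post failure probability with limit superior at least $\delta_1$. Thus the constant $-1/2$ in Corollary 3.4 cannot be lowered.*

*Proof.* For (a), choose $A$ so that $Av^{1+\gamma}\ge2M\ln(v+2)$ for all $v\ge1/M$. Lemma 5.3 then supplies one pair that satisfies the hypotheses of Lemma 5.2(a) and (b) for every $k$.

For (b), let $e_m(\theta)$ be the failure probability at translate $\theta$. Lemma 5.3 with $A$ large, together with Lemma 5.2(a), gives $\sigma_m\to0$ such that $e_m(\theta)+e_m(\theta-\sigma_m)\ge\delta_0$ for all $\theta$ and all large $m$. Integrating over $[0,1]$ gives $\int_{-1}^1e_m\ge\delta_0/2$. By the reverse Fatou lemma, some $\theta$ has $\limsup_me_m(\theta)\ge\delta_0/4$. □

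The regret and failure probability of an oblivious algorithm do not depend on the distributions. By part (a), such an algorithm attains neither notion on any instance. All of the positive results above therefore require the raw scores.

## References

Bairaktari, K., Langton, P., Nguyen, H. L., Smedemark-Margulies, N., and Ullman, J. 2023. Fair and useful cohort selection. *Transactions on Machine Learning Research*.

de Haan, L. and Ferreira, A. 2006. *Extreme Value Theory: An Introduction*. Springer.

Dwork, C., Hardt, M., Pitassi, T., Reingold, O., and Zemel, R. 2012. Fairness through awareness. In *ITCS*, 214–226.

Einmahl, J. H. J. and Magnus, J. R. 2008. Records in athletics through extreme-value theory. *J. Amer. Statist. Assoc. 103*, 1382–1391.

Emelianov, V., Gast, N., Gummadi, K. P., and Loiseau, P. 2020. On fair selection in the presence of implicit variance. arXiv:2006.13699.

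Grazzi, R., Akhavan, A., Falk, J. I. T., Cella, L., and Pontil, M. 2022. Group meritocratic fairness in linear contextual bandits. arXiv:2206.03150.

Hall, P. and Welsh, A. H. 1984. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist. 12*, 1079–1084.

Joseph, M., Kearns, M., Morgenstern, J., and Roth, A. 2016. Fairness in learning: Classic and contextual bandits. In *NIPS*, 325–333.

Kearns, M., Roth, A., and Wu, Z. S. 2017. Meritocratic fairness for cross-population selection. In *ICML*, PMLR 70, 1828–1836.

Pickands, J. 1975. Statistical inference using extreme order statistics. *Ann. Statist. 3*, 119–131.

Smith, R. L. 1985. Maximum likelihood estimation in a class of nonregular cases. *Biometrika 72*, 67–90.

Woodroofe, M. 1972. Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist. 43*, 113–122.

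## A Probability Tools

We use the standard exponential representation of uniform order statistics.

**Fact A.1.** *Let $\Gamma_i=E_1+\dots+E_i$, where the $E_i$ are independent standard exponentials. The order statistics of $N$ independent uniforms are jointly distributed as $(\Gamma_i/\Gamma_{N+1})_{i\le N}$. Moreover:*

- *$\Gamma_N/N=1+O_P(N^{-1/2})$;*
- *$\sup_i\max\{\Gamma_i/i,\,i/\Gamma_i\}$ is almost surely finite;*
- *the largest of $q$ prescribed spacings is $(1+o_P(1))(\ln q)/N$ as $q\to\infty$.*

## B Deferred Proof for Section 2

*Proof of Lemma 2.4.* The sum $W_\gamma$ has order $L^{1+2\gamma}$ for $\gamma>-1/2$, order $\ln L$ for $\gamma=-1/2$, and order $1$ for $\gamma<-1/2$. Substituting into (P) gives the ex-post column.

For $\gamma\ge-1/2$, the threshold $K$ in the last column satisfies $\Delta_\gamma(K)=\Theta(\ln K)$. Each summand of $\Delta_\gamma$ has an exponent $a>0$, and $r^{a/2}/\ln(r+2)$ is increasing up to a constant factor. Hence $\Delta_\gamma(r)/\ln(r+2)$ tends to zero when $r=o(K)$, and is bounded away from zero on $r\ge cK$ for any fixed $c>0$.

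For $\gamma\le-1$, the same argument applies to the first summand with $K=\sqrt L$. The second summand is at most $1$, which is $o(\ln r)$ whenever $r\to\infty$.

For $-1<\gamma<-1/2$, the second summand is at least $c\ln(r+2)$ for all $r\ge1$, so (E) fails.

In every case where (E) can hold, $\ln\ln L=o(K)$ and $K=O(\sqrt L)$. This gives the last claim. □

## C Deferred Proof for Section 3

*Proof of Lemma 3.1.* The $z_i$ are decreasing, so the estimates are nondecreasing in both branches. Fix a pool whose tail has index $\xi$ in a bounded interval. Write $t_i=m_jp_{ij}$ and $\eta=L^{-1/2}$. Since $n/m_j\le1/\kappa$, it suffices to bound $|L\hat u_i-t_i|$.

*The fitted tail.* With high probability $1/L\le t_1\le t_L\le2L$. Then $x_i=b+ah_\xi(\tau_i)$ with $|\tau_i/t_i-1|\le\eta$ for all $i\le L$. Let $u_i=\tau_i/\tau_L\le1$. By Fact A.1,
$$Lu_i=(1+O_P(\eta))\,t_i=(1+O_P(\eta))\,\Gamma_i .\tag{3}$$
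In particular, $u_i$ is within a factor $O_P(1)$ of $i/L$. Also $u_{L/2}=\frac12+O_P(\eta)$ and $u_{L/4}=\frac14+O_P(\eta)$.

We have the identities $x_i-x_L=a\tau_L^{-\xi}h_\xi(u_i)$ and $h_\xi(\frac14)-h_\xi(\frac12)=2^\xi h_\xi(\frac12)$. They give
$$\hat\xi=\xi+O_P(\eta),\qquad z_i=\lambda h_\xi(u_i),\qquad\lambda=\frac{h_{\hat\xi}(1/2)}{h_\xi(u_{L/2})}=1+O_P(\eta).$$
Consequently,
$$s^{\pm(\hat\xi-\xi)}=1+O_P(\eta|\ln s|)\qquad\text{uniformly for }L^{-2}\le s\le e.\tag{4}$$
With high probability, the first branch is used only if $\xi\ge-1/3$, and the second only if $\xi\le-1/5$.

*The first branch.* Let $I(u)=\int_u^1s^{-\xi-1}\ln(e/s)\,ds$. By (4),
$$|z_i-h_{\hat\xi}(u_i)|=O_P(\eta I(u_i)).$$
For $|v|\le1$, the derivative of $v\mapsto h_{\hat\xi}(u_ie^v)$ is $-(u_ie^v)^{-\hat\xi}$, whose magnitude has order $u_i^{-\xi}$. Since $\xi\ge-1/3$, we have
$$\eta u_i^\xi I(u_i)=O_P(L^{-1/6}\ln^2L)=o_P(1).$$
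So with high probability $h_{\hat\xi}(u_ie^v)=z_i$ has a solution with $|v|=O_P(\eta u_i^\xi I(u_i))$. Together with (3), this gives
$$|L\hat u_i-t_i|=O_P\big(\eta\,i\,(1+u_i^\xi I(u_i))\big).\tag{5}$$

If $|\xi-\gamma|\le1/\ln L$, then $s^\xi$ and $s^\gamma$ are within a constant factor on $[L^{-2},1]$. On that interval, $u^\xi I(u)$ is therefore $O(\ln L)$ for $\gamma>0$, $O(\ln^2L)$ for $\gamma=0$, and $O(u^\gamma)$ for $\gamma<0$. In the last case $W_\gamma=\Theta(L^{1+2\gamma})$, because $\gamma>-1/2$ in this branch. So (5) is $O_P(\Delta_\gamma(i))$ in all three cases.

*The second branch.* Let $\beta=-\xi\ge1/5$, $W=W_\xi$ and $\ell_l=\ln(eL/l)$. Since $h_\xi(u)=(1-u^\beta)/\beta$,
$$y_i=(1-\mu)+\mu u_i^\beta,\qquad\mu=\lambda\hat\beta/\beta=1+O_P(\eta).$$
Subtracting $\hat c$ cancels the constant $1-\mu$:
$$y_i-\hat c=\mu u_i^\beta-\theta,\qquad\theta=\frac{\sum_lw_l\big(\mu u_l^\beta-(l/L)^{\hat\beta}\big)}{\sum_lw_l}.$$
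By (3) and (4),
$$w_l=(l/L)^{-2\beta}(1+O_P(\eta\ell_l)),\qquad L^\beta\big(\mu u_l^\beta-(l/L)^{\hat\beta}\big)=\Gamma_l^\beta-l^\beta+O_P(\eta\ell_ll^\beta).$$
Using also $\Gamma_l^\beta=O_P(l^\beta)$, we obtain
$$L^\beta\theta=\frac{1+o_P(1)}{W}\Big[\sum_{l\le L}l^{-2\beta}(\Gamma_l^\beta-l^\beta)+O_P(\eta)\sum_{l\le L}l^{-\beta}\ell_l\Big].$$

The second term in brackets is $O_P(\sqrt W)$, by Cauchy–Schwarz and $\sum_l\ell_l^2=O(L)$. For the first term, Taylor's theorem and Fact A.1 give
$$l^{-2\beta}(\Gamma_l^\beta-l^\beta)=\beta l^{-\beta-1}(\Gamma_l-l)+O_P(1)\,l^{-\beta-2}(\Gamma_l-l)^2 .$$
The linear terms sum to $\beta\sum_{q\le L}(E_q-1)\sum_{l=q}^Ll^{-\beta-1}$, which has mean zero and variance $O(W)$. The sum $\sum_ll^{-\beta-2}(\Gamma_l-l)^2$ has mean $O(1)$. As $W\ge1$, we conclude that $L^\beta\theta=O_P(W^{-1/2})$. Hence
$$y_i-\hat c=u_i^\beta\big(1+O_P(\eta+i^{-\beta}W^{-1/2})\big).$$

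The relative error here is $O_P(1)$, and $|(1+v)_+^{1/\hat\beta}-1|=O(|v|)$ on bounded sets of $v$. Also $u_i^{\beta/\hat\beta}=u_i(1+O_P(\eta\ln L))$. Therefore
$$|L\hat u_i-t_i|=O_P\big(i\eta\ln L+i^{1-\beta}W^{-1/2}\big).\tag{6}$$
If $|\xi-\gamma|\le1/\ln L$, this is $O_P(\Delta_\gamma(i))$.

*The uniform bound.* Bounds (5) and (6) are uniform over bounded $\xi$ in their respective ranges. The first is always $O_P(iL^{-1/6}\ln^2L)$. In the second, $\xi\ge-1/2$ implies $W\ge\ln L$. So both are $O_P(i/\sqrt{\ln L})$ for $\xi\in[-1/2,B]$. □

## D Deferred Proof for Section 5

*Proof of Lemma 5.3.* We use the coordinate $t=m_1\bar G(x)$, and write $m_1\bar F(x)=t+g(t)$. Position $v$ corresponds to $t=m_1v/n\in[\kappa v,v]$, and $D(v)=(n/m_1)g(t)$. So it suffices to bound $g$ from below on $[\kappa/M,m_1/2]$. Let $A'\ge1$ be a constant that is large in terms of $A$, $\gamma$ and $\kappa$.

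**Perturbing the tail.** This construction covers every case except the second summand with $\gamma<-1/2$. Let $V$ be uniform on $(0,m_1)$. Let $F$ be the law of $h_\gamma(V)$ and $G$ the law of $h_\gamma(\chi(V))$, where $\chi(t)=t+g(t)$. We will have $g\ge0$, $g'\ge-1/2$ and $g(m_1)=0$. A change of variables then gives
$$m_1\mathrm{KL}(G\|F)=-\int_0^{m_1}\ln(1+g')=g(0^+)+\int_0^{m_1}\big(g'-\ln(1+g')\big).$$
We will also have $g'\ge0$ on $(0,1]$. Since $z-\ln(1+z)\le z^2$ for $z\ge-1/2$, it follows that
$$m_1\mathrm{KL}(G\|F)\le g(1)+\int_1^{m_1}(g')^2.\tag{7}$$

On $(0,2L]$, put $y=\ln(2eL/t)\ge1$ and define $\chi$ according to the summand.

1. *The summand $r\ln L/\sqrt L$.* Take $s=A'/\sqrt L$ and $\chi=te^{sy}$. Then $h_\gamma(\chi)$ is an increasing affine function of $h_{(1-s)\gamma}(t)$, and $g\ge sty$. The derivative $g'=(1-s)e^{sy}-1$ is nonnegative on $(0,1]$ and is $O(sy)$ on $[1,2L]$.

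2. *The summand $r\ln^2L/\sqrt L$, with $\gamma=0$.* Take $s=A'/\sqrt L$ and $\chi=te^q$, where $q=y-(1-e^{-sy})/s$. Then $h_0(\chi)=h_{-s}(t/2eL)-\ln(2eL)$, which is an increasing affine function of $h_{-s}(t)$. On $[\kappa/M,2L]$ we have $g\ge sty^2/3$. The derivative $g'=e^{q-sy}-1$ is $O(sy^2)$ on $[1,2L]$. It is nonnegative on $(0,1]$, because $q-sy$ is convex in $y$, zero at $y=0$, and positive at $y=3$.

3. *The summand $r^{1+\gamma}/\sqrt{W_\gamma}$, with $\beta=-\gamma\in(0,1/2]$.* Take $s=A'/\sqrt{W_\gamma}=o(1)$ and $\chi=(t^\beta+s)^{1/\beta}$. Then $h_\gamma(\chi)=h_\gamma(t)-s/\beta$, and $g\ge st^{1-\beta}$. The derivative $g'=(1+st^{-\beta})^{1/\beta-1}-1$ is nonnegative, and is $O(st^{-\beta})$ on $[1,2L]$.

In each case $F,G\in\mathcal T(\gamma,L)$ for large $L$, and $g(1)=o(1)$. Since $\int_0^{2L}y^4\,dt=O(L)$ and $\int_1^{2L}t^{-2\beta}dt=O(W_\gamma)$, we also have $\int_1^{2L}(g')^2=O(1)$. Finally, $g(2L)$ is both $O(\sqrt L)$ and $\Omega(\sqrt{L/\ln L})$.

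Extend $g$ to $[2L,m_1]$ by
$$g(t)=g(2L)\,(t/2L)^{1/4}\min\{1,\,2(1-t/m_1)\}.$$
This is continuous, because $2L\le m_1/2$. On this range $|g'|=O(L^{1/4}t^{-3/4})=o(1)$, so $\int_{2L}^{m_1}(g')^2=O(1)$. By (7), $m_1\mathrm{KL}(G\|F)=O(1)$.

It remains to check the displacement. If $t\le L^{3/4}$, then $y\ge\frac14\ln L$, and the bounds above give $D(v)\ge A\Delta^\circ(v)$. In case 3 this holds for all $t\le2L$. In cases 1 and 2, $g\ge L^{1/4}/3$ on $[L^{3/4},2L]$. In all cases, $g\ge t^{1/4}$ on $[2L,m_1/2]$. These last two bounds exceed $(L+v)^{1/8}$ for large $L$.

**Translating a short tail.** Now let $\beta=-\gamma>1/2$ and $\alpha=1/\beta<2$. Put $y_0=(3/4)^\beta$, and let $Y$ have density
$$f(y)=\begin{cases}\alpha y^{\alpha-1}&0<y\le y_0,\\ f(y_0)\,e^{-4f(y_0)(y-y_0)}&y>y_0.\end{cases}$$
Let $F=F_\gamma$ be the law of $-Y$. Let $G$ be the law of $-Y-\sigma$, where $\sigma=sm_1^{-\beta}$ for a constant $s$. Both have exact Pareto tails of index $\gamma$ to every depth up to $m/4$. For large $m$,
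$$g(t)=(t^\beta+s)^{1/\beta}-t\qquad\text{for }t\le m_1/2 .$$

If $\beta\le1$, Bernoulli's inequality gives $g(t)\ge st^{1-\beta}$. If $\beta>1$, write $g(t)/t^{1-\beta}=s\,((1+z)^{1/\beta}-1)/z$ with $z=st^{-\beta}$. By concavity this ratio is increasing in $t$, and its value at $t=\kappa/M$ tends to infinity with $s$. In either case, a large constant $s$ gives $g(t)\ge A't^{1+\gamma}$ on $[\kappa/M,m_1/2]$. Hence $D(v)\ge Av^{1+\gamma}\ge A\Delta^\circ(v)$.

To bound the divergence, write
$$\mathrm{KL}(G\|F)=\int_0^\infty f(y)\,\psi\!\left(\frac{f(y-\sigma)}{f(y)}\right)dy,\qquad\psi(z)=z\ln z-z+1\le(z-1)^2 .$$
By scaling, the range $y\le2\sigma$ contributes $\sigma^\alpha$ times a finite constant. For $y>2\sigma$, the logarithm of the density ratio is bounded and is $O(\sigma(1+1/y))$. That range therefore contributes
$$O\Big(\sigma^2\int_{2\sigma}^\infty(1+y^{-2})f(y)\,dy\Big)=O(\sigma^\alpha),$$
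because $\alpha<2$. Since $\sigma^\alpha=s^\alpha/m_1$, we have $m_1\mathrm{KL}(G\|F)=O(1)$. □
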